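# Quark density and localization in lattice gauge theory at nonzero chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the staggered Dirac operator at chemical potential $\mu$ in a zero-temperature gauge ensemble generated at $\mu=0$, in $d\ge2$ dimensions. The gauge group is $SO(N)$ with even $N\ge4$, $SU(N)$ with $N\ge3$, or $SU(2)$, corresponding to Dyson index $\beta=1,2,4$. We assume that the infinite-volume measure is ergodic and hypercubic invariant, and that each link has a bounded conditional density. No mixing, strong coupling or large $N$ is required. We prove that the quenched quark density sets in exactly when $\mu$ reaches the decay rate of the quark propagator in a typical gauge field. The same rate at complex mass determines the outer boundary of the eigenvalue cloud. At almost every point of the imaginary axis the onset is the boundary value of this rate, which for $\beta=1,2$ we identify with the inverse localization length. An interval of localized modes keeps its full weight on the axis in the thermodynamic limit, as long as $\mu$ is below its smallest inverse localization length.

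---

A chemical potential in QCD and the imaginary vector potential of Hatano and Nelson [1] deform a lattice operator in the same way. Hops in one direction are enhanced, and eigenvalues may leave the axis on which they lie at $\mu=0$. Halasz, Osborn and Verbaarschot [2] modelled this by three chiral random matrix ensembles, in which all states are extended and only a vanishing fraction of the Dirac eigenvalues stays imaginary. They suggested that localized modes might instead keep a finite fraction on the axis, and they linked the departure of the eigenvalues to the appearance of baryon density. In this letter we prove a quantitative form of this picture in lattice gauge theory itself.

Quenched simulations place the onset of density near half the pion mass [3], as does the random matrix model [4]. Gibbs [5] related the pion mass to the transfer matrix of a single configuration, an idea developed further in [6,7]. Two-matrix versions of the three ensembles have been solved [8], but they have no geometry. For the Hatano–Nelson chain, the threshold at each energy is known to be the Lyapunov exponent [9]. In higher dimensions there is numerical evidence for the same rule [10], and Goldsheid and Sodin [11] show that localized eigenvalues stay real for independent potentials. The harder direction is the converse. One must show that slow decay of a single propagator produces an effect proportional to the volume. We do this for correlated non-abelian disorder and separately at each energy.

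Let $U_{xy}=U_{yx}^{-1}$ be $N\times N$ unitary links on $\mathbb Z^d$, with time coordinate $x_0$ and $|x|=\max_\nu|x_\nu|$. The staggered operator is
$$D_\mu(x,x\pm e_\nu)=\pm(-1)^{x_0+\dots+x_{\nu-1}}e^{\pm\mu\delta_{\nu0}}U_{x,x\pm e_\nu}.$$
Conjugation by $i^{x_0+\dots+x_{d-1}}$ turns it into $iH_\mu$, where for neighbouring sites
$$H_\mu(x,y)=e^{\mu(y_0-x_0)}V_{xy},\qquad V_{xy}=V_{yx}^{-1}=\pm U_{xy}.\tag{1}$$
We work with $H_\mu-z$. Thus $H=H_0$ is Hermitean, *imaginary Dirac eigenvalues correspond to real $z$*, and a quark mass $m$ corresponds to $z=im$. Lattice symmetries change the signs in (1) only by a gauge transformation.

We use two hypotheses.

**(A)** Along a sequence of sizes $L\in4\mathbb N$, the translation invariant probability measures $\mathbb P_L$ on $L$-periodic gauge fields converge weakly to a measure $\mathbb P$.

**(B)** The links lie in $\mathcal G=SO(N)$ with even $N\ge4$ ($\beta=1$), $SU(N)$ with $N\ge3$ ($\beta=2$), or $SU(2)$ ($\beta=4$). Under $\mathbb P_L$, the law of a link of the torus given all the others has a Haar density bounded uniformly in $L$. The limit $\mathbb P$ is ergodic and hypercubic invariant.

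Consider the Wilson action for one of these groups, at any coupling, with or without massive staggered sea quarks at $\mu=0$. Then everything except ergodicity is automatic along a subsequence. Ergodicity holds when the Gibbs state is unique, for example in the pure gauge theory at strong coupling [12].

Let $M_w=H_w-z$ on the torus, for complex $w$. Brackets denote the gauge average, and a bar denotes the average over $\theta\in[0,2\pi]$, that is, over the temporal boundary phase. Put
$$f_L(z,\mu)=\frac1{NL^d}\Big\langle\,\overline{\log|\det M_{\mu+i\theta}|}\,\Big\rangle_L .\tag{2}$$
This is the logarithmic potential of the mean eigenvalue distribution, and $\partial_\mu f_L$ is the real part of the quenched quark density per color.

The determinant is a Laurent polynomial in $e^w$ whose extreme degrees are $\pm NL^d$, with coefficients of modulus one. By Jensen's formula (compare [13]), $f_L$ is nonnegative, convex and 1-Lipschitz in $\mu$. Along a subsequence the eigenvalue distributions therefore converge, for all $\mu$, to measures $\nu_\mu$ with potentials $f(z,\mu)$. We fix any such subsequence and define the onset by
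$$\mu_c(z)=\sup\{\mu\ge0:\Phi(z,\mu)=0\},\qquad \Phi(z,\mu)=f(z,\mu)-f(z,0).\tag{3}$$
We show below that $\Phi\ge0$. By convexity, the density vanishes for $0<\mu<\mu_c$ and is positive for $\mu>\mu_c$.

We compare $\mu_c$ with a quantity defined at $\mu=0$. Let $G=(H-z)^{-1}$ on $\mathbb Z^d$ and $g_n=\max_{|x|=n}(\|G(0,x)\|+\|G(x,0)\|)$. Set
$$\gamma(z)=\sup\{\kappa\ge0:\ e^{\kappa n}g_n\to0\text{ in }\mathbb P\text{-probability}\},\tag{4}$$
with $\gamma=0$ if the set is empty. For almost every real $E$ we define $\gamma(E)$ by the same formula, using $G(E+i0)$. This is the inverse localization length.

**Theorem 1.** *Assume* (A). *Then $\mu_c(z)\ge\gamma(z)$ for every nonreal $z$ and almost every real $z$. If $\gamma(E)\ge\kappa$ almost everywhere on an open interval $I$, then for $0\le\mu<\kappa$ the measures $\nu_\mu$ and $\nu_0$ agree in a complex neighbourhood of $I$.*

**Theorem 2.** *Assume* (A) *and* (B). *Then*
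$$\mu_c(z)=\gamma(z)\quad\text{for every nonreal }z.$$
*For almost every real $E$ we have $\mu_c(E)=\lim_{\eta\downarrow0}\gamma(E+i\eta)$. For $\beta=1,2$ this limit equals $\gamma(E)$ almost everywhere.*

**Corollary.** *Assume* (A) *and* (B), *and let $\mu>0$.*

(i) *In the upper half plane, the unbounded component of the complement of $\operatorname{supp}\nu_\mu$ is the unbounded component of the interior of $\{\gamma\ge\mu\}$.*

(ii) *Let $\beta=1,2$. If $\gamma(E)<\mu$ on a subset of positive measure of an open interval $I$, then $\nu_\mu\{\operatorname{Re}z\in I,\ \operatorname{Im}z>0\}>0$. This happens for every $\mu>0$ if $H$ has absolutely continuous spectrum in $I$.*

Theorem 1 confirms the possibility raised in [2], for any unitary gauge field. Under (B), Lemma 4 and the bound (5) below show that the pion correlator $\sum_{x_0=t}\|G(0,x;im)\|^2$ equals $e^{-2\gamma(im)t+o(t)}$ in probability. The quenched onset is thus exactly half the pion mass of a typical configuration. The mass $m_\pi$ obtained from the averaged correlator satisfies $m_\pi\le2\gamma(im)$. We do not claim that the two masses are equal.

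The rest of this letter contains the proofs. We begin with three standard tools. The constants $c,C>0$ depend on $d$, $N$, the bound in (B), and locally uniformly on the nonreal point $z$.

*Deleted sites.* A superscript $Z$ means that the sites in $Z$ are removed. For every $Z$, the imaginary part of $G^Z$ is definite and bounded away from zero, and the Combes–Thomas estimate [14] gives
$$\|G^Z(x,y)\|\le Ce^{-c|x-y|}.\tag{5}$$
In particular $\gamma(z)\ge c$, and $G^Z(x,y)$ is continuous in $(U,z)$. Removing a further set $W$ gives
$$G^{Z\cup W}=G^Z-G^Z_{\cdot W}\,\Sigma\,G^Z_{W\cdot},\qquad \Sigma=(G^Z_{WW})^{-1}=(H-z-HG^{Z\cup W}H)_{WW}.\tag{6}$$
Hence the kernel of $\Sigma$ also obeys (5).

For periodic $Z$ and $|\operatorname{Re}w|<c$, the inverse of $M^Z_w$ is the sum of $e^{w(y_0-x_0)}G^Z(x,y)$ over the periodic images of $y$. So $\det M_w^Z$ has no zeros in this strip. It has winding number zero in $\theta$, because the eigenvalues of $M^Z_{i\theta}$ stay in a half plane. Therefore $\overline{\log|\det M^Z_{\mu+i\theta}|}$ is constant for $|\mu|<c$. Convexity gives $\Phi\ge0$, and this extends to real $z$ by averaging over small discs.

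*Cauchy transforms.* Each matrix element $F$ of $G^Z$ is the Cauchy transform of a measure of variation at most one. Writing $\mathcal P$ for the Poisson integral, we therefore have [15]
$$\log|F(z)|\le\mathcal P\big[\log|F(\cdot+i0)|\big](z),\qquad \int\sup_{\eta>0}|F(E+i\eta)|^{1/2}\frac{dE}{1+E^2}\le C,\tag{7}$$
with an absolute constant $C$.

*Polynomials.* Assume (B). Let $p$ be a polynomial of bounded degree in each link of a fixed finite set $\mathcal E$, with coefficients depending on the other links. Put $\Xi=\max_{U_{\mathcal E}}|p|/|p(U)|$, or $\Xi=1$ if $p\equiv0$. Then
$$\langle\Xi^{\epsilon_0}\rangle\le C^{|\mathcal E|}\tag{8}$$
under $\mathbb P_L$ and $\mathbb P$, with $\epsilon_0>0$ independent of $\mathcal E$.

To see this for one link, note that the polynomials with $\max|p|=1$ form a compact family of nonzero analytic functions on a connected group. Locally, some derivative of bounded order is thus bounded below, and the van der Corput sublevel estimate gives $\int|p|^{-\epsilon_0}dU\le C\max|p|^{-\epsilon_0}$. Now integrate one link at a time and use the density bound, which $\mathbb P$ inherits. For matrix polynomials, apply this to the entry with the largest maximum.

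We first relate the onset on the axis to the onset off the axis. The argument is of the type used in Hartogs' theorem on separate analyticity.

**Lemma 1.** *Under* (A), *$\mu_c(E+i\eta)\to\mu_c(E)$ as $\eta\downarrow0$ for almost every $E$.*

*Proof.* For almost every $E$, the function $\log|E-\operatorname{Re}\zeta|$ is integrable with respect to $\nu_\mu(d\zeta)$ for all rational $\mu$. Dominated convergence and the Lipschitz bound then give $\Phi(E+i\eta,\mu)\to\Phi(E,\mu)$ for all $\mu$. Hence $\limsup\mu_c(E+i\eta)\le\mu_c(E)$.

For the other direction, $f(z,\operatorname{Re}w)$ is plurisubharmonic, being a limit of averages of logarithms of moduli of holomorphic functions. Since $f(z,0)$ is harmonic off the axis, $\Phi(z,\operatorname{Re}w)$ is plurisubharmonic for $\operatorname{Im}z>0$.

Let $u=\min(\mu_c,K)$ on the real axis. As $\mathcal P[u]$ is the real part of a holomorphic function, $\Phi(z,\mathcal P[u](z))$ is subharmonic. It lies between $0$ and $K$, and its vertical limits are $\Phi(E,u(E))=0$ almost everywhere. It therefore vanishes identically, which means that $\mu_c(z)\ge\mathcal P[u](z)$. Take vertical limits and let $K\to\infty$. ∎

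*Proof of Theorem 1.* Let $z_0$ be nonreal and $0<\mu<\kappa<\gamma(z_0)$. Fix $\epsilon>0$ and a large integer $T$. Call $x$ good if $g_T$, centered at $x$, is less than $e^{-\kappa T}$. By continuity and (A), this has $\mathbb P_L$-probability at least $1-\epsilon$ for all large $L$ and all $z$ near $z_0$. Applying (5) outside the box of radius $T$ gives, for good $x$,
$$\|G(y,x)\|\le CT^de^{-\kappa T-c(|y-x|-T)},\qquad |y-x|\ge T.\tag{9}$$

Choose time slices of the torus at consecutive distances $T$ or $T+1$. Let $S$ be their union, $n=N|S|$, and let $\Sigma_w$ be the Schur complement of $M_w$ onto $S$. The determinant of the slabs between the slices does not depend on $w$. The matrix $\Sigma_w$ couples only equal or adjacent slices, and it arises from $\Sigma_0$ on multiplying each block by $e^{w\cdot(\text{time difference})}$.

Now $\Sigma_0^{-1}$ is the torus resolvent restricted to $S$. Write it as $G_0+G_1+G_2$, where $G_0$ is diagonal in the slices, and $G_1$ and $G_2$ hold the good and the bad columns of the remainder. By (9) and the Schur test, $\|G_1\|\le CT^{2d}e^{-\kappa T}$. The rank $r$ of $G_2$ has mean at most $\epsilon n$. Moreover
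$$\Sigma_0-G_0^{-1}=-\Sigma_0(G_1+G_2)G_0^{-1},\qquad \|\Sigma_0\|,\ \|G_0^{-1}\|\le C.$$

Split the slices into five classes, each with its members at least three steps apart. Treating the upper and lower blocks of each class separately, we obtain
$$\Sigma_w-\Sigma_0=\sum_{j=1}^{10}A_j(\Sigma_0-G_0^{-1})B_j,\qquad \|A_j\|\,\|B_j\|\le2e^{\mu(T+1)}\quad(\operatorname{Re}w=\mu).$$
For large $T$, all but $10r$ singular values of $\Sigma_w$ are therefore at most $C$, and the others are at most $Ce^{\mu(T+1)}$. Also $\|\Sigma_{i\theta}^{-1}\|\le C$. It follows that
$$f_L(z,\mu)-f_L(z,0)\le C/T+20\mu\epsilon$$
near $z_0$. Averaging over a disc, we conclude that $\Phi(z_0,\mu)=0$. Thus $\mu_c\ge\gamma$ off the axis.

By (7), $\log g_n(z)\le\mathcal P[\log g_n](z)$ and $\mathcal P[\log^+g_n](z)=O(\log n)$. For almost every $E$, the positive part of $\min(-n^{-1}\log g_n(E),\gamma(E),K)$ tends in probability to $\min(\gamma(E),K)$. Bounded convergence, followed by $K\to\infty$, gives
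$$\gamma(\bar z)=\gamma(z)\ge\mathcal P[\gamma](z),\qquad \operatorname{Im}z>0.\tag{10}$$
With Lemma 1 this proves $\mu_c(E)\ge\gamma(E)$ almost everywhere. If $\gamma\ge\kappa>\mu$ almost everywhere on $I$, then (10) shows that $\Phi(\cdot,\mu)$ vanishes at all nonreal points near $I$. Its Laplacian is $2\pi(\nu_\mu-\nu_0)$, which completes the proof. ∎

From now on we assume (A) and (B). The converse requires lower bounds on propagators, so we must exclude systematic cancellations. As in the fractional moment method [16], we resample a few variables. Here these are the four links of a plaquette $P$.

Let $\delta$ be the change of $H$ when the links $U$ of $P$ are replaced by $U'$. It is a matrix on the four sites of $P$. For a matrix $R$, a row vector $l$ and a column vector $r$ on these sites, put
$$J(l,r)=\max_{U'\in\mathcal G^4}\big|\,l\,\delta\,\operatorname{adj}(1+R\delta)\,r\,\big|.$$
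For $SU(2)$ write $\tilde r_y=r_y^T\varepsilon$, where $\varepsilon$ is the antisymmetric unit matrix. Then $\widetilde{Hr}=\tilde rH$.

**Lemma 2.** *Let the four blocks $R_{yy}$ be invertible, and let $R=R^T$ if $\beta=1$. If $l,r\ne0$ and $J(l,r)=0$, then $\beta=4$ and $l$ is a multiple of $\tilde r$.*

*Proof.* The identity $l\delta(1+R\delta)^{-1}r=0$ extends to the complexified group. Replace $l,r,R$ by the rational functions $l(1+\delta R)^{-1}$, $(1+R\delta)^{-1}r$ and $(1+R\delta)^{-1}R$ of $U'$. Differentiation gives
$$l\,d\delta\,r=0,\qquad dr=-R\,d\delta\,r.$$
For a link $yy'$ of $P$, put $\hat r=V'_{yy'}r_{y'}$ and $\hat l=l_{y'}V'_{y'y}$. Varying this link by an element $X$ of the complex Lie algebra gives
$$l_yX\hat r=\hat lXr_y.\tag{11}$$
At a point where $r_y=0$, it also gives $dr_y=-R_{yy}X\hat r$. If $\hat r\ne0$, the vectors $X\hat r$ span at least two dimensions. Hence no component $r_y$ vanishes identically, and likewise no $l_y$.

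Let $W$ be the holonomy around $P$. Its characteristic polynomial is irreducible over the rational functions of $U'$, because the Weyl group permutes its eigenvalues transitively. So $W$ has no proper nonzero invariant subspace that depends rationally on $U'$. We use this in each class.

For $\beta=2$, (11) says that $\hat rl_y-r_y\hat l$ is a multiple of the identity. Its rank is less than $N$, so it is zero. Then $\hat r\parallel r_y$ on each link, and $r_y$ spans an invariant line. This is impossible.

For $\beta=4$, write $l=\tilde p$. Then (11) says that the symmetric products $p_y\odot\hat r$ and $\hat p\odot r_y$ are equal. If $p_y\nparallel r_y$ at all four sites, unique factorization gives $\hat r\parallel r_y$ on each link, which is again impossible. So $p_y=\lambda r_y$ at one site, and the equation carries this relation around $P$. Evaluating at $U'=U$ gives the claim.

For $\beta=1$, write $l=p^T$, so that $dp=-R\,d\delta\,p$. Then (11) reads $p_y\wedge\hat r=\hat p\wedge r_y$. If $p_y\nparallel r_y$ at all sites, then $\hat p$ and $\hat r$ lie in the span of $p_y$ and $r_y$, and we obtain an invariant plane. This is impossible since $N\ge4$. So $p_y\wedge r_y\equiv0$ at some site.

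At a generic point write $p_y=\lambda r_y$, freeze $\lambda$, and put $q=p-\lambda r$. Differentiating $q_y\wedge r_y\equiv0$ shows that $R_{yy}X\hat q\parallel r_y$ for all $X$. Hence $\hat q=0$. Continuing around $P$ gives $p=\lambda r$. Now (11) becomes $2\lambda\,r_y\wedge\hat r=0$, which yields an invariant line and a contradiction. ∎

Call $Z$ *admissible* if every site and link of its complement lies in a plaquette disjoint from $Z$. A union of well separated rectangles is admissible. Put $X^Z(x,y)=-\log\|G^Z(x,y)\|$ and $X=X^\emptyset$.

**Lemma 3.** *Let $z$ be nonreal and $Z$ a fixed admissible set. Let $x,x',y,y'\notin Z$, with $y$ and $y'$ equal or adjacent. There is a random variable $\xi$ such that*
$$X^Z(x,x')\le X^Z(x,y)+X^Z(y',x')+\xi,\qquad |X^Z(y,y)|\le\xi,\qquad\langle e^{c\xi}\rangle\le C.\tag{12}$$
*The constants do not depend on $Z$ or the sites. If $\beta=1,2$ and $Z=\emptyset$, then for almost every $E$ this holds uniformly for $z=E+i\eta$, $0\le\eta\le1$.*

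*Proof.* For a plaquette $P$ disjoint from $Z$, let $R=G^Z_{PP}$, and let $t$ be the largest of $2$, $\|R\|$ and the norms $\|R_{uu}^{-1}\|$, $u\in P$. At fixed $z$ we have $t\le C$. Let $l$ be a row of $G^Z(x,\cdot)$ and $r$ a column of $G^Z(\cdot,x')$.

The propagator with modified links, multiplied by $\det(1+R\delta)$, is the polynomial
$$\det(1+R\delta)\,G^Z(x,x')-G^Z(x,P)\,\delta\operatorname{adj}(1+R\delta)\,G^Z(P,x').$$
Perturbation determinants are multiplicative. So, up to a nonzero constant factor, this polynomial in $U'$ does not depend on the original links of $P$. By (8),
$$J(l_P,r_P)\le Ct^C\,\Xi_P\,\|G^Z(x,x')\|,\qquad\langle\Xi_P^{\epsilon_0}\rangle\le C.\tag{13}$$

Let $\beta=1,2$. Minimize $J$ over unit vectors, over links, and over all $R$ allowed in Lemma 2 with the above norms at most $t$. The minimum is positive by compactness. It is a semialgebraic function of $t$, and hence at least $ct^{-C}$ [17]. Choosing $P\ni y,y'$ gives (12) with $\xi=\log(Ct^C\Xi_P)$.

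By (6), the entries of both $R$ and $R_{uu}^{-1}+z$ are bounded combinations of Cauchy transforms. So (7) gives $\langle\sup_{0<\eta\le1}t^{1/2}\rangle<\infty$ for almost every $E$. This proves uniformity in $\eta$, and Fatou's lemma covers $\eta=0$.

Let $\beta=4$. We may assume $x\ne x'$, since otherwise (12) is immediate. Put $\omega_P=(1+\operatorname{dist}(P,y))^{-(d+1)/\epsilon_0}$. We claim that
$$\sup_P\omega_P|l_P||r_P|\le C\sup_P\omega_PJ(l_P,r_P).\tag{14}$$
Together with (13) this proves (12), because $\langle\sup_P(\omega_P\Xi_P)^{\epsilon_0}\rangle\le C$.

Suppose (14) fails along a sequence of data. Move the plaquette $P^*$ that maximizes the left side to the origin, and rescale so that $|l_{P^*}|=|r_{P^*}|=1$. For each fixed $P$, we then have $J(l_P,r_P)\to0$, while $|l_P||r_P|$ is bounded by a fixed polynomial in the distance from the origin. Pass to a subsequence along which the links, $Z$, the matrices $R$, and the norms and directions of $l_P,r_P$ converge, allowing infinite norms. By Lemma 2, the limits satisfy $l=\lambda\tilde r$ on $P^*$, with $|\lambda|=1$.

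Let $\mathcal C$ be the set of sites at which $l$ and $r$ have finite limits with $l=\lambda\tilde r\ne0$. It is not empty. If $P$ meets $\mathcal C$, then $|l_P|$ and $|r_P|$ are bounded below, and hence also above. Lemma 2 then gives $l=\lambda\tilde r$ on $P$. So every undeleted neighbour of $\mathcal C$ either belongs to $\mathcal C$ or has $l=r=0$ in the limit.

Consequently $l(H-z)$ and $(H-z)r$ have equal limiting norms at each site of $\mathcal C$. Before the limit, these are point sources at the distinct sites $x$ and $x'$, of strength at least $1/C$. Hence neither source stays at a site of $\mathcal C$. The limit $r$ is then a nonzero, polynomially bounded solution of the Dirichlet problem on $\mathcal C$. This contradicts (5) and proves (14). ∎

In particular, moving one argument of $X^Z$ by one step changes it by a variable with bounded moments of every order. We can now use subadditivity, as is done for positive Green functions in [18].

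**Lemma 4.** *For each $z$ at which* (12) *holds, there is a function $\Gamma$ with $\Gamma(x)\ge\gamma|x|$ and $\Gamma(te_0)=\gamma|t|$ such that*
$$\frac1n\max_{|x|,|y|\le n}|X(x,y)-\Gamma(y-x)|\to0\quad\text{in probability}.\tag{15}$$
*For $\beta=1,2$ and almost every $E$, we have $\limsup_{\eta\downarrow0}\gamma(E+i\eta)\le\gamma(E)$.*

*Proof.* The function $\langle X(0,x)\rangle+C$ is subadditive and Lipschitz. Hence
$$\Gamma(x)=\lim_n\frac{\langle X(0,nx)\rangle}{n}=\inf_n\frac{\langle X(0,nx)\rangle+C}{n}\tag{16}$$
extends to a convex homogeneous function on $\mathbb R^d$. Hypercubic symmetry gives $\Gamma(x)\ge\Gamma(e_0)|x|$ and $\Gamma\ge0$.

For lattice vectors $u,v$, the bound (12) gives
$$X(0,kmv)\le\sum_{j=0}^{k-1}X\big(u+jmv,\,u+(j+1)mv\big)+\xi',$$
where $\xi'\ge0$ has mean at most $C(k+|u|)$. Average over $u$ in a box and apply the mean ergodic theorem to each summand. Letting first $k$, then the box, and then $m$ grow, we find that the positive part of $X(0,nv)/n-\Gamma(v)$ tends to zero in mean. By (16), so does the negative part.

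The moment bounds on increments and Kolmogorov's criterion show that the interpolated functions $X(nu,nv)/n$ are tight in the uniform norm. This proves (15), which in turn identifies $\Gamma(e_0)$ with $\gamma$.

For the last claim, the constant in (16) is uniform in $\eta$, and each $\langle X(0,ne_0)\rangle$ is continuous at $\eta=0$ by uniform integrability. An infimum of such functions is upper semicontinuous. ∎

It remains to send a positive density of quarks around the torus, each at a cost close to $\gamma$ per unit time. We guide them with a sparse set of links, which we complexify in order to extract a leading coefficient. This is an adaptation of Herman's subharmonicity argument [19].

A *ladder* with ends $a$ and $b=a+(2j+1)e_0$ is the set $\{a+te_0,\ a+te_0+e_1:1\le t\le2j\}$. Take well separated ladders on the torus, indexed by $k$. Let $Z$ be their union and $\mathcal E$ the set of links touching $Z$.

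Choose an orthonormal basis $f_1,f_2,\dots$ of weight vectors, with $f_1$ and $f_2$ of opposite weights if $\beta\ne2$. Choose also $A_k,B_k\in\mathcal G$. A *channel* $p$ consists of an entrance $i_p$ with a vector $v_p$, and an exit $o_p$ with a vector $v'_p$.

- Each ladder has a forward channel $(k,+)$, from $(a_k,A_kf_1)$ to $(b_k,B_kf_1)$.
- If $\beta\ne2$, it also has a backward channel $(k,-)$, from $(b_k,B_kf_2)$ to $(a_k,A_kf_2)$.

For $|\operatorname{Re}w|<c$ define
$$K_w(p,q)=\pm{\sum}'\,v_p'^{\dagger}\,G^Z(o_p,i_q)\,v_q\;e^{w(o_q-o_p)_0}.\tag{17}$$
The sum runs over the periodic images of $q$. The prime omits the term in which $p$ and $q$ belong to the same ladder of $\mathbb Z^d$. The sign depends only on $q$. We write $K_w[S]$ for a principal submatrix.

**Lemma 5.** *Let $S$ run over the sets containing exactly one channel of each ladder. For suitable signs in* (17),
$$\Psi(w)=\det M^Z_w\,\sum_S\det K_w[S]$$
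*is a Laurent polynomial in $e^w$, and $|\Psi(w)|\le C^{|Z|}\max_{U_{\mathcal E}}|\det M_w|$ for every complex $w$.*

*Proof.* A ladder consists of $j$ disjoint plaquettes. Label the corners of each by $p_1$, $p_2=p_1+e_1$, $p_3=p_2+e_0$ and $p_4=p_1+e_0$. For a complex parameter $u$, assign numbers $\phi$ to oriented links as follows:

- $\phi=u$ on $p_1p_2$, $p_2p_3$ and $p_3p_4$;
- $\phi=u^{j+1}$ on the $j$ closing links $p_4p_1$;
- $\phi=u^j$ on the $j+1$ connecting links, which lead from $a$ to the first $p_1$, from each $p_4$ to the next $p_1$, and from the last $p_4$ to $b$.

On the first connecting link include a further factor $t_k$. Put $\chi=u^m$ on the oriented plaquette links, with $m$ very large, and $\chi=1$ on the connecting links. For $\beta=4,1,2$ respectively, give these links the values
$$\operatorname{diag}(\phi,\phi^{-1}),\quad\operatorname{diag}(\phi,\phi^{-1},\chi,\chi^{-1},\dots,\chi,\chi^{-1}),\quad\operatorname{diag}(\phi,\phi^{-1}\chi^{N-2},\chi^{-1},\dots,\chi^{-1}).$$
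Multiply the first connecting link by $A_k$ on the left, and the last by $B_k^{-1}$ on the right. For $|u|=|t_k|=1$, all these links lie in $\mathcal G$.

We count degrees in $u$ in the determinant, using the bases $A_kf_i$ at $a_k$ and $B_kf_i$ at $b_k$. For color 1, the links with $\phi=u$ share no row or column with another entry of positive degree. The connecting and closing entries form an alternating chain, in which consecutive entries share a row or a column. The maximal degree $j(j+1)$ of this chain is reached in just two ways: by all closing entries, or by all connecting entries.

Either choice uses every row and column of this color in the ladder. The first deletes the ladder. The second deletes it and carries a particle from $a$ to $b$. For $\beta\ne2$, color 2 behaves in the same way with directions reversed. Every other color is forced by $\chi$ to run around the plaquettes. The leading coefficient in $u$ is therefore
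$$\pm\det\Big(M^Z_w+\sum_k t_k\sum_{p\in k}\pm e^{w(o_p-i_p)_0}\,|i_p,v_p\rangle\langle o_p,v'_p|\Big).\tag{18}$$
By Cauchy's estimate, its modulus is at most $\max_{U_{\mathcal E}}|\det M_w|$ when all $|t_k|=1$.

Expand (18) in principal minors of the matrix (17) taken without the prime. Let $\tau_k$ be the sum of the omitted diagonal terms of ladder $k$. It is bounded by $C$ and does not depend on $w$. In each variable $t_k$, take the linear coefficient minus $\tau_k$ times the constant coefficient. This keeps one channel of each ladder and subtracts its omitted diagonal term, so the result is $\pm\Psi(w)$. Each extraction increases the bound by a factor of at most $1+|\tau_k|$. ∎

*Proof of Theorem 2.* Fix a nonreal $z$ and $\mu>\gamma=\gamma(z)$. We show that $\Phi(z,\mu)>0$. Let $c$ be the constant in (5), and fix an integer $K$ with $cK>2\gamma$. Let $\Delta>0$ be small and $\epsilon=c\Delta/20$. Take large odd integers $\ell$ and $h$ with $\Delta\ell/2\le h\le\Delta\ell$. The size $L$ tends to infinity before $\ell$ does.

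*Step 1: the ladders.* Take lines in the time direction on a spatial grid of spacing $5K\ell$, keeping at least this distance across the boundary of the torus. On each line mark intervals of length $\ell$, called gaps, at period $\ell+h$. Omit the gaps within $5K\ell$ of time zero. The number $n$ of gaps is of order $L^d$.

We keep the good gaps, defined below, and join consecutive kept gaps on each line by a ladder. A line without good gaps is left alone. Each ladder has odd length, at least $h$.

Place the start of a gap at the origin, and let $\Lambda$ be the box of radius $4K\ell$. The gap is *good* if
$$\|G(u,v)\|<e^{\epsilon\ell/5-\gamma|u-v|}\quad(u,v\in\Lambda),\qquad \|G^{Z'}(0,\ell e_0)\|>2e^{-(\gamma+\epsilon)\ell}.\tag{19}$$
The second condition is required for every pattern $Z'=Z\cap\Lambda$ that arises from a choice of kept gaps including this one. The number of patterns is bounded independently of $\ell$.

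The $\mathbb P$-probability of (19) tends to one as $\ell\to\infty$. For the first condition this is Lemma 4. For the second, cut off two end segments of length $\rho\ell$, on which $|X^{Z'}|$ has mean at most $C\rho\ell$. Divide the rest into a fixed number of pieces, each shorter than $c\rho\ell/2\gamma$. By (5), (6) and (15), on each piece $G^{Z'}-G$ is negligible compared with $G$, and $X^{Z'}$ equals $\gamma$ times the length up to $o(\ell)$. Joining the segments by (12) bounds the failure probability by $C\rho/\epsilon+o(1)$, and $\rho$ is arbitrary.

The event (19) is open. By (A), the number $n_g$ of good gaps thus satisfies, for large $\ell$ and $L$,
$$\langle n_g\rangle_L\ge(1-\Delta)n,\qquad\langle|Z|\rangle_L\le5\Delta\ell n.\tag{20}$$

*Step 2: propagation between ladders.* Let $x$ and $y$ be ends of different ladders in $\mathbb Z^d$. We claim that
$$\|G^Z(x,y)\|\le e^{\epsilon\ell-\gamma\ell-\frac c2(|x-y|-\ell)}.\tag{21}$$
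For $|x-y|\ge K\ell$ this follows from (5). Otherwise $x$ and $y$ lie on one line, with a kept gap between them. Use the box $\Lambda$ of the good gap that has $x$ as an endpoint. Replacing $Z$ by $Z\cap\Lambda$ causes an error $O(e^{-2cK\ell})$.

Let $\varphi(t)$ have slope $\gamma$ on the gap between $x$ and $y$, and slope $c$ elsewhere. By (19), $\|G(u,v)\|\le e^{\epsilon\ell/5-|\varphi(u_0)-\varphi(v_0)|}$ on $\Lambda$. Use (6) to delete first the part of $Z\cap\Lambda$ before this gap, and then the part after it. On each part $\varphi$ has slope $c$, so $\|\Sigma(u,v)\|\le Ce^{-|\varphi(u_0)-\varphi(v_0)|}$. By the triangle inequality the bound survives both deletions, with prefactor $\ell^Ce^{4\epsilon\ell/5}$. This proves (21).

The same truncation and (19) give $\|G^Z(b_k,a_{k+1})\|\ge e^{-(\gamma+\epsilon)\ell}$ for consecutive ladders on a line. The orbit of $f_1$ spans $\mathbb C^N$, so we can choose $B_k$ and $A_{k+1}$ such that
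$$|(B_kf_1)^\dagger G^Z(b_k,a_{k+1})A_{k+1}f_1|\ge C^{-1}e^{-(\gamma+\epsilon)\ell}.\tag{22}$$

*Step 3: the value of $\Psi$ at a small chemical potential.* Put $\mu'=c/4$ and $s=e^{(\mu'-\gamma)\ell}$, and let $\operatorname{Re}w=\mu'$. Add to $K_w$ the diagonal entries $s\alpha_k$ at $(k,+)$ and $s/\alpha'_k$ at $(k,-)$, where $|\alpha_k|,|\alpha_k'|\le2$. Divide column $q$ by $e^{w(o_q-i_q)_0}$. By (21), a term of (17) now has modulus at most
$$s\,e^{\epsilon\ell-\frac c4(|i_q-o_p|-\ell)}.$$

In row $(k,+)$, the term (22) has modulus at least $C^{-1}se^{-\epsilon\ell}$. All other terms have $|i_q-o_p|\ge\ell+h$, and the added diagonal entry is at most $2se^{-ch/4}$. In row $(k,-)$, the added diagonal entry is at least $\frac12se^{ch/4}$, and the other terms sum to at most $s\ell^Ce^{\epsilon\ell}$.

Since $ch/4\ge\frac52\epsilon\ell$, each row has one term exceeding twice the sum of the others. These terms lie in different columns, so the determinant does not vanish. For the set $S_+$ of forward channels, the same dominance gives
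$$|\det K_w[S_+]|\ge C^{-n}e^{\mu'LQ-(\gamma+\epsilon)\ell n_g},\tag{23}$$
where $Q$ is the number of lines with a good gap. It also shows that this determinant winds $LQ$ times around zero as $\theta$ runs from $0$ to $2\pi$.

For $\beta=2$, the set $S_+$ is the only term of $\Psi$. For $\beta=1,4$ we use Asano's contraction [20]: if $a_0+a_1\alpha+a_2\alpha'+a_3\alpha\alpha'$ has no zero for $|\alpha|,|\alpha'|\le2$, then $a_0+a_3\zeta$ has none for $|\zeta|\le4$.

Multiply the determinant of $K_w$ plus the added diagonal by $\prod_k(\alpha'_k/s)$. The result is affine in each variable and has no zeros in the polydisc, including the points $\alpha'_k=0$. Contracting each pair $\alpha_k,\alpha'_k$ gives
$$\sum_S\det K_w[S]\prod_{(k,-)\in S}\zeta_k\ne0\qquad(|\zeta_k|\le4).$$
Moving the $\zeta_k$ from $0$ to $1$ loses at most a factor $3/4$ each and does not change the winding number. So in all three classes, $\sum_S\det K_w[S]$ obeys (23) and has winding number $LQ$.

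*Step 4: extrapolation to $\mu$.* The average $\overline{\log|\Psi(\mu+i\theta)|}$ is convex in $\mu$, and by Step 3 its slope at $\mu'$ is $LQ\ge\ell n_g$. The corresponding average of $\log|\det M^Z_w|$ is the same at $\mu'$ and at $0$. Also $|\det M^Z_{i\theta}|\ge C^{-|Z|}|\det M_{i\theta}|$, because the Schur complement is bounded. The tangent line at $\mu'$ therefore gives
$$\overline{\log|\Psi(\mu+i\theta)|}\ge\overline{\log|\det M_{i\theta}|}+(\mu-\gamma-\epsilon)\ell n_g-C|Z|-Cn.$$

By Lemma 5, $|\Psi(w)|\le C^{|Z|}\,\Xi_Z\,|\det M_w|$, where $\Xi_Z$ is the ratio in (8) for the polynomial $\det M_w$. The set $Z$ is random, but it takes at most $2^n$ values. Summing (8) over these values, with weights $C^{-|\mathcal E|}$, and using Jensen's inequality, we obtain $\langle\log\Xi_Z\rangle_L\le C\langle|Z|\rangle_L+Cn$. With (20) this yields
$$NL^d\,[f_L(z,\mu)-f_L(z,0)]\ge n\ell\,\big[(1-\Delta)(\mu-\gamma-\epsilon)-C\Delta-C/\ell\big].$$
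Here $C$ does not depend on $\Delta$ or $\ell$. For small $\Delta$ and large $\ell$, the right side is at least a positive multiple of $L^d$.

Since the logarithm is upper semicontinuous, $f(z,\mu)\ge\limsup f_L(z,\mu)$, while $f_L(z,0)\to f(z,0)$. Thus $\Phi(z,\mu)>0$. Together with Theorem 1, this gives $\mu_c(z)=\gamma(z)$. The statements on the real axis now follow from Lemma 1, Theorem 1 and the last part of Lemma 4. ∎

*Proof of the Corollary.* The function $\Phi(\cdot,\mu)$ is harmonic in the upper half plane outside $\operatorname{supp}\nu_\mu$. It vanishes for large $|z|$, because $\gamma(z)\to\infty$. So it vanishes on the unbounded component, where Theorem 2 gives $\gamma\ge\mu$. Conversely, $\Phi$ vanishes on the interior of $\{\gamma\ge\mu\}$, which therefore misses the support. This proves (i).

If the half strip above $I$ carried no mass, the same argument would give $\gamma\ge\mu$ throughout it. By Theorem 2, $\gamma(E)\ge\mu$ would then hold almost everywhere on $I$. Finally, Green's formula gives $\|\operatorname{Im}G(0,0;E+i0)\|\le Cn^{d-1}g_ng_{n+1}$. So the absolutely continuous spectral density vanishes wherever $\gamma(E)>0$. This proves (ii). ∎

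To summarize, under (A) and (B) the quenched onset at any nonzero quark mass is the typical decay rate of the propagator, in all three symmetry classes. For $\beta=1,2$ the response to a chemical potential measures the localization length at almost every point of the Dirac spectrum. For $SU(2)$ we have identified the onset on the axis with $\lim_{\eta\downarrow0}\gamma(E+i\eta)$, but have shown only that this limit is at least $\gamma(E)$. Our spectral statements concern limiting distributions. They do not say that eigenvalues are exactly imaginary in a finite volume, or that all weight leaves the axis above the threshold. It also remains open whether the typical and the averaged pion masses agree in four dimensions.

**References**

[1] N. Hatano and D.R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[2] M.A. Halasz, J.C. Osborn and J.J.M. Verbaarschot, Phys. Rev. D **56**, 7059 (1997); hep-lat/9704007.

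[3] I. Barbour *et al.*, Nucl. Phys. **B275**, 296 (1986); M.P. Lombardo, J. Kogut and D. Sinclair, hep-lat/9511026.

[4] M. Stephanov, Phys. Rev. Lett. **76**, 4472 (1996).

[5] P.E. Gibbs, Phys. Lett. **B172**, 53 (1986).

[6] T.D. Cohen, Phys. Rev. Lett. **91**, 222001 (2003).

[7] Z. Fodor, K.K. Szabó and B.C. Tóth, arXiv:0704.2382.

[8] J.C. Osborn, hep-th/0403131; G. Akemann, Nucl. Phys. **B730**, 253 (2005); G. Akemann, M.J. Phillips and H.-J. Sommers, arXiv:0911.1276.

[9] P.W. Brouwer, P.G. Silvestrov and C.W.J. Beenakker, cond-mat/9705186; I.Ya. Goldsheid and B.A. Khoruzhenko, Phys. Rev. Lett. **80**, 2897 (1998).

[10] T. Kuwae and N. Taniguchi, cond-mat/0111394.

[11] I. Goldsheid and S. Sodin, arXiv:1707.02181, Theorem 1 and Proposition 6.1.

[12] K. Osterwalder and E. Seiler, Ann. Phys. **110**, 440 (1978).

[13] L.G. Molinari, J. Phys. A **42**, 265204 (2009).

[14] J.M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

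[15] J.B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981), Chaps. II and III.

[16] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998), Sec. 2.6.

[18] M.P.W. Zerner, Ann. Appl. Probab. **8**, 246 (1998).

[19] M. Herman, Comment. Math. Helv. **58**, 453 (1983).

[20] T. Asano, J. Phys. Soc. Jpn. **29**, 350 (1970); D. Ruelle, Phys. Rev. Lett. **26**, 303 (1971).
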